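# Symmetric Densities Have Principal Manifolds of Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal manifold, in the sense of Hastie and Stuetzle, is a manifold each of whose points is the mean of the data that project onto it. Which distributions have one has been open since 1989. We prove that every centrally symmetric Hölder density on $\mathbb R^d$ with exponential tails has a self-consistent $C^{2,\alpha}$ manifold of every dimension $1\le k<d$. Its closure may contain singular points, but the data project onto them with probability zero. The proof has two parts. First, we show that self-consistency forces smoothness at almost every point where a closed set covers its tangent plane, in any codimension. Second, we construct such sets by *maximizing* the reconstruction error under a topological constraint. Without symmetry, the same construction gives manifolds that span a prescribed boundary and are self-consistent away from it.

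## 1 Introduction

Principal curves and surfaces were introduced by Hastie and Stuetzle [13] as a nonlinear version of principal component analysis. Their defining property is *self-consistency*: if $\pi$ is the nearest-point projection onto the manifold, then $\mathbb E[X\mid \pi(X)]=\pi(X)$. In the language of autoencoders, the encoder is optimal for the decoder and the decoder is optimal for the encoder [11, 15].

Hastie and Stuetzle asked for which distributions these objects exist. Minimizing the reconstruction error does not produce them. Its infimum is zero, and planar principal curves are known to be saddle points [8]. The known examples come from special structure, such as the principal subspaces of elliptical laws, or from solving a differential equation for a particular density [3, 9, 20].

We prove existence for all centrally symmetric densities with mild regularity, in every dimension and codimension. First, we establish a *regularity theorem* for self-consistent closed sets. Second, we show that a set of largest reconstruction error in a suitable topological class is self-consistent, is exactly $k$-dimensional, and satisfies the hypotheses of that theorem almost everywhere.

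The result has two limits. Our manifolds need not be closed, whereas the original definition asks for a globally parameterized $C^\infty$ object. For densities without symmetry, we obtain existence only with a prescribed boundary.

Section 2 treats regularity and Section 3 treats existence. Section 4 reviews earlier work, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2 Self-consistent sets are smooth where they cover their tangent plane

### 2.1 Background and preliminaries

The data vector $X\in\mathbb R^d$ has density $\rho$. We fix $1\le k<d$ and write $m=d-k$.

**Assumption 2.1 (Standing assumption).** The density $\rho$ is Hölder continuous on $\mathbb R^d$ with exponent $\gamma\in(0,1]$, and $\rho(x)\le Ce^{-|x|/C}$ for some $C$.

This includes all finite mixtures of nondegenerate Gaussians. The density may vanish.

For a nonempty closed set $\Gamma$, almost every $x$ has a unique nearest point $\pi(x)\in\Gamma$. Let $\nu$ be the law of $\pi(X)$. The **reconstruction error** of $\Gamma$ and the **cell** of $y\in\Gamma$ are
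$$\mathcal E(\Gamma)=\mathbb E\operatorname{dist}(X,\Gamma)^2,\qquad \mathcal C_y=\{x:|x-y|=\operatorname{dist}(x,\Gamma)\}.$$
Cells are closed and convex.

**Definition 2.2 (Self-consistency).** The set $\Gamma$ is *self-consistent on* an open set $U$ if
$$\mathbb E\big[(X-\pi(X))\cdot V(\pi(X))\big]=0\tag{1}$$
for every bounded Borel vector field $V$ that vanishes outside $U$. For $U=\mathbb R^d$ this says $\mathbb E[X\mid\pi(X)]=\pi(X)$.

**Definition 2.3 (Flat and covered points).** For $y\in\Gamma$, let $N$ be the linear span of $\mathcal C_y-y$, let $T=N^\perp$, and let $q=\dim T$. Write points as $y+(s,h)$ with $s\in T$ and $h\in N$. The point $y$ is *$q$-flat* if the following hold.

- **(a)** There are finitely many $n_j\in\operatorname{relint}(\mathcal C_y-y)$, with $\rho(y+n_j)>0$, whose convex hull is a neighborhood of $0$ in $N$.
- **(b)** There is a homogeneous quadratic map $P:T\to N$ such that $h=P(s)+o(|s|^2)$ as $y+(s,h)\to y$ within $\Gamma$.
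- **(c)** As $s\to0$ in $T$, there are points $y+(s',h')\in\Gamma$ tending to $y$ with $|s'-s|=o(|s|)$.

It is *covered* if every neighborhood of $y$ in $\Gamma$ projects onto a neighborhood of $0$ in $T$.

### 2.2 Results

**Lemma 2.4 (Typical points are flat).** *Let $\Gamma$ be self-consistent on $U$. Then $\nu$-almost every point of $\Gamma\cap U$ is $q$-flat for some $q\in\{0,\dots,d\}$. On the $q$-flat points, $\nu$ is absolutely continuous with respect to the Hausdorff measure $\mathcal H^q$.*

Flatness concerns a single point, and it allows gaps, branches and handles to accumulate there. The next theorem shows that if there are no gaps, self-consistency excludes the rest.

**Theorem 2.5 (Covered flat points are smooth).** *Let $\Gamma$ be self-consistent on a neighborhood of $y$, and suppose that $y$ is $k$-flat and covered. Then, near $y$, the set $\Gamma$ is an embedded $k$-dimensional submanifold of class $C^{2,\alpha}$, where*
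$$\alpha=\min\Big\{\frac{\gamma}{20},\ \frac1{2k+8}\Big\}.$$

The proofs are in Appendix A.2. Near a quadratic graph, self-consistency linearizes to an elliptic system whose coefficients are second moments of the cell. The difficulty is that the equation is nonlocal. A data point close to a center of curvature may project to a distant part of $\Gamma$, and a thin spike of $\Gamma$ may capture data from far away. We count the spikes of each height and show that the mass they redirect is negligible.

## 3 Maximizing the reconstruction error yields a principal manifold

### 3.1 Background and preliminaries

Deleting part of a set cannot decrease its reconstruction error. A maximizer therefore keeps only what the constraint requires, and we choose a constraint that requires $k$ dimensions. Homology and cohomology are singular, with coefficients in $\mathbb Z_2$.

**Definition 3.1 (Spanning sets).** A *frame* $(\mathsf G,F,\omega)$ consists of:

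1. a group $\mathsf G$, either trivial or equal to $\{I,R\}$ for an orthogonal involution $R$ with $\rho\circ R=\rho$;
2. a nonempty closed invariant set $F$ such that $\mathsf G$ acts freely on $\mathbb R^d\setminus F$;
3. a class $\omega\in H^m(Y)$, where $Y=(\mathbb R^d\setminus F)/\mathsf G$.

A closed invariant set $\Gamma\supset F$ *spans* the frame if $\omega$ restricts to zero on $Y_\Gamma=(\mathbb R^d\setminus\Gamma)/\mathsf G$.

Equivalently, $\Gamma/\mathsf G$ meets every $m$-cycle in $Y$ on which $\omega$ is nonzero.

### 3.2 Results

**Theorem 3.2 (Maximizers are smooth almost everywhere).** *For every frame, $\mathcal E$ attains its maximum over spanning sets. Every maximizer $\Gamma$ is self-consistent on $\mathbb R^d\setminus F$. Moreover, it has a relatively open subset $\mathcal M\subset\Gamma\setminus F$ that is an embedded $k$-dimensional $C^{2,\alpha}$ submanifold and satisfies $\nu(\Gamma\setminus(\mathcal M\cup F))=0$.*

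The proof is in Appendix A.3. At a flat point that has the wrong dimension or is not covered, one can cut a small hole and add its rim without destroying the spanning property. The hole raises the error by more than the rim lowers it.

When $F$ is the fixed space of a symmetry, it receives no mass and the boundary disappears. This gives the main result.

**Theorem 3.3 (Principal manifolds of symmetric densities).** *Suppose that $\rho(-x)=\rho(x)$ or, more generally, that $\rho$ is invariant under an orthogonal involution whose fixed space has dimension less than $k$. Then there is an embedded $k$-dimensional $C^{2,\alpha}$ submanifold $\mathcal M\subset\mathbb R^d$ such that $X$ almost surely has a unique nearest point $\pi_{\mathcal M}(X)$ in $\mathcal M$, and*
$$\boxed{\ \mathbb E\big[X\mid\pi_{\mathcal M}(X)\big]=\pi_{\mathcal M}(X)\quad\text{almost surely.}\ }$$
*If $\rho>0$ everywhere, the closure of $\mathcal M$ is connected.*

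In particular, the theorem applies to the difference $X-X'$ of two independent samples from any density satisfying Assumption 2.1. For $X$ itself, with no symmetry, we have the following.

**Corollary 3.4 (Prescribed boundary).** *Let $\rho>0$, and let $F$ be a nonempty compact smooth $(k-1)$-dimensional submanifold without boundary. There is a closed set $\Gamma\supset F$ that meets every $m$-cycle having odd linking number with $F$ and is self-consistent on $\mathbb R^d\setminus F$. The set $\Gamma\setminus F$ has positive $\nu$-measure. Outside a relatively closed, nowhere dense, $\nu$-null subset, it is a $k$-dimensional $C^{2,\alpha}$ submanifold.*

## 4 Related work

Hastie and Stuetzle [13] identified principal curves as critical points of the reconstruction error, and we use their first-variation argument. Duchamp and Stuetzle computed the second variation in the plane [8] and found principal curves of uniform densities on rectangles and annuli [9]. Beinert et al. [3] extended the governing differential equation to $\mathbb R^d$ and computed examples. Tarpey and Flury [20] developed self-consistency for general sets, with emphasis on elliptical laws. We know of no earlier existence theorem for all symmetric densities of a given regularity.

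The lack of a general existence result motivated modified definitions with a length constraint [14] or a roughness penalty (see [16]). These have solutions but give up the original property. Delattre and Fischer [7] showed that an optimal length-constrained curve is never self-consistent while the constraint is active.

Our methods come from geometric analysis. Homological spanning goes back to Reifenberg [18], and a cohomological version appears in [12]. The class used for symmetric densities is the one behind Yang's index [21]. Minimizers of related tube-volume functionals in codimension one were studied in [6]. The proof of Theorem 2.5 follows the excess-decay strategy of De Giorgi and Allard [1]. Starting it at a point of second-order differentiability is the approach of Savin [19] and of Armstrong, Silvestre and Smart [2] to scalar elliptic equations. Those theorems do not apply to the nonlocal system considered here.

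## 5 Discussion

For centrally symmetric data, every $k$-dimensional linear subspace spans the frame used in Theorem 3.3. The error of our manifold is therefore at least the sum of the $d-k$ largest covariance eigenvalues. It is the nonlinear counterpart of the subspace of *trailing* principal components, which is self-consistent for Gaussian data. The theorem is an existence result and does not identify a good low-dimensional summary.

We do not know whether the singular set can be nonempty. Nor do we settle existence without either symmetry or a boundary. In that setting a set can increase its error by moving away from the data, so a min-max construction appears necessary. Theorem 2.5 uses neither symmetry nor maximality and remains available for such a construction.

## References

[1] W. K. Allard. On the first variation of a varifold. *Ann. of Math.* 95, 1972.

[2] S. Armstrong, L. Silvestre, C. Smart. Partial regularity of solutions of fully nonlinear, uniformly elliptic equations. *Comm. Pure Appl. Math.* 65, 2012.

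[3] R. Beinert, A. Bërdëllima, M. Gräf, G. Steidl. On the dynamical system of principal curves in $\mathbb R^d$. arXiv:2108.00227.

[4] S. Campanato. Proprietà di una famiglia di spazi funzionali. *Ann. Scuola Norm. Sup. Pisa* 18, 1964.

[5] L. Caravenna, S. Daneri. The disintegration of the Lebesgue measure on the faces of a convex function. *J. Funct. Anal.* 258, 2010.

[6] A. Cesaroni, S. Dipierro, M. Novaga, E. Valdinoci. Minimizers for nonlocal perimeters of Minkowski type. *Calc. Var.* 57, 2018.

[7] S. Delattre, A. Fischer. On principal curves with a length constraint. arXiv:1707.01326.

[8] T. Duchamp, W. Stuetzle. Extremal properties of principal curves in the plane. *Ann. Statist.* 24, 1996.

[9] T. Duchamp, W. Stuetzle. Geometric properties of principal curves in the plane. In *Robust Statistics, Data Analysis, and Computer Intensive Methods*, Springer, 1996.

[10] A. Figalli. *The Monge–Ampère Equation and Its Applications.* EMS, 2017.

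[11] S. Gerber. Saddlepoints in unsupervised least squares. arXiv:2104.05000.

[12] J. Harrison, H. Pugh. Solutions to the Reifenberg Plateau problem with cohomological spanning conditions. *Calc. Var.* 55, 2016.

[13] T. Hastie, W. Stuetzle. Principal curves. *J. Amer. Statist. Assoc.* 84, 1989.

[14] B. Kégl, A. Krzyżak, T. Linder, K. Zeger. Learning and design of principal curves. *IEEE Trans. Pattern Anal. Mach. Intell.* 22, 2000.

[15] T. Lelièvre, T. Pigeon, G. Stoltz, W. Zhang. Analyzing multimodal probability measures with autoencoders. arXiv:2310.03492.

[16] K. Meng, C. Perez. Principal manifold estimation with Riemannian templates. arXiv:2604.04272.

[17] U. Menne, M. Santilli. A geometric second-order-rectifiable stratification for closed subsets of Euclidean space. *Ann. Sc. Norm. Super. Pisa* 19, 2019.

[18] E. R. Reifenberg. Solution of the Plateau problem for $m$-dimensional surfaces of varying topological type. *Acta Math.* 104, 1960.

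[19] O. Savin. Small perturbation solutions for elliptic equations. *Comm. Partial Differential Equations* 32, 2007.

[20] T. Tarpey, B. Flury. Self-consistency: a fundamental concept in statistics. *Statist. Sci.* 11, 1996.

[21] C.-T. Yang. On theorems of Borsuk–Ulam, Kakutani–Yamabe–Yujobô and Dyson, I. *Ann. of Math.* 60, 1954.

## A Theoretical Appendix

### A.1 Notation summary

| Symbol | Meaning |
|---|---|
| $k,\ m=d-k$ | Dimension and codimension |
| $\pi,\ \nu$ | Nearest-point projection and the law of $\pi(X)$ |
| $\mathcal C_y$ | Cell of $y$ |
| $(s,h)$ | Horizontal coordinate and height of a point of $\Gamma$ |
| $n$ | Height of a data point |
| $B_r(a),\ B_r$ | Closed balls centered at $a$ and at $0$ |

### A.2 Proofs of Section 2

#### A.2.1 Proof of Lemma 2.4

We use three published results.

1. For a convex function $\varphi$ on $\mathbb R^d$, disintegrate Lebesgue measure along the convex sets $\{\nabla\varphi=y\}$. Almost every conditional measure is equivalent to the Hausdorff measure of that set in its own dimension [5].
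2. For convex functions $\psi,\psi'$ on an open convex set and a Borel subset $E$, one has $|\partial\psi(E)|\le|\partial(\psi+\psi')(E)|$ [10, Chapter 2].
3. For a closed set $\Gamma$ and $0<q<d$, the set $\{y:\dim\mathcal C_y\ge d-q\}$ is covered, up to an $\mathcal H^q$-null set, by countably many $q$-dimensional $C^2$ submanifolds [17].

Let $\varphi(x)=\sup_{y\in\Gamma}(x\cdot y-|y|^2/2)$. This function is finite and convex, $y$ attains the supremum exactly when $x\in\mathcal C_y$, and $\pi=\nabla\varphi$ almost everywhere. The set $\{\nabla\varphi=y\}$ contains $y$, and hence lies between $\operatorname{relint}\mathcal C_y$ and $\mathcal C_y$.

**Property (a).** By result 1, the conditional law of $X$ given $\pi(X)=y$ is equivalent to $\rho$ times Hausdorff measure on $\mathcal C_y$. By (1), its mean is $y$ for $\nu$-almost every $y\in U$. This law charges no proper affine subspace of $\operatorname{aff}\mathcal C_y$. Its mean therefore lies in the interior, relative to $\operatorname{aff}\mathcal C_y$, of the convex hull of $\{\rho>0\}\cap\operatorname{relint}\mathcal C_y$. This gives (a).

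Let $\Gamma_q=\{y:\dim\mathcal C_y=d-q,\ y\in\operatorname{relint}\mathcal C_y\}$. Points of $\Gamma_0$ are isolated in $\Gamma$, so all remaining claims are trivial for $q=0$.

**Absolute continuity.** On $\Gamma_d$ cells are single points, so $\nu$ has density $\rho$ there. For $0<q<d$, split $\Gamma_q$ into countably many Borel pieces of the following kind. Each piece has an orthogonal splitting $\mathbb R^q\times\mathbb R^{d-q}$ and a constant $\kappa\ge1$. For each $y=(s,h)$ in the piece, $\operatorname{aff}\mathcal C_y$ is the graph $\{(u_y(n),n)\}$ of a $\kappa$-Lipschitz affine map, and $\mathcal C_y$ contains the part of this graph with $|n-h|\le1/\kappa$.

Take a Borel subset $E$ of a piece, of diameter $\delta\le1/(2\kappa)$, and let $n_0$ be the height of one of its points. Fix $l\ge1$ and a height $n$ with $|n-n_0|\le l$. Put
$$n'=n_0-\frac{n-n_0}{2\kappa l},\qquad \vartheta=\frac1{1+2\kappa l},$$
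so that $n_0=\vartheta n+(1-\vartheta)n'$. Every cell $\mathcal C_y$ with $y\in E$ reaches height $n'$.

Let $\psi_n$ be the Legendre transform of $\varphi(\cdot,n)$. If $\mathcal C_y$ reaches height $n$, the maximizers of $u\cdot s-\varphi(u,n)$ are exactly the $u$ with $(u,n)\in\mathcal C_y$. Hence $\partial\psi_n(s)=\{u_y(n)\}$, and in particular $s$ is interior to the domain of $\psi_n$. At such an $s$, the function $\vartheta\psi_n+(1-\vartheta)\psi_{n'}$ has gradient $u_y(n_0)$. These gradients lie in a ball of radius $(\kappa+1)\delta$. Result 2 gives
$$\big|\{u:\pi(u,n)\in E\}\big|\le C(\kappa,l)\,\delta^q.$$
Integrate in $n$, sum over a fine cover, and let $l\to\infty$. It follows that $\mathcal H^q$-null subsets of $\Gamma_q$ are $\nu$-null.

**Properties (b) and (c).** Let $Z$ be the intersection of one piece with one $C^2$ manifold $\Sigma$ from result 3. For $q=d$, take $Z=\Gamma_d$ and $\Sigma=\mathbb R^d$. After discarding a $\nu$-null set, every $z\in Z$ is a density point of $Z$ in $\Sigma$.

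Every vector in $T_z\Sigma$ is then tangent to $\Gamma$, so $\mathcal C_z-z\perp T_z\Sigma$. Comparing dimensions shows that $T=T_z\Sigma$, and density gives (c). The cell contains the normal disk of radius $1/\kappa$, so
$$\operatorname{dist}(y',z+T_z\Sigma)\le\tfrac\kappa2|y'-z|^2\qquad(y'\in\Gamma,\ z\in Z).\tag{2}$$

Fix $y\in Z$ and let $y'=y+(s,h)\to y$ in $\Gamma$. By (2) at $y$, we have $h=O(|s|^2)$. By density, there is $z\in Z$ with $|y'-z|=o(|s|)$. By (2) at $z$, we have $\operatorname{dist}(y',\Sigma)=o(|s|^2)$. This is (b), with $P$ the second-order Taylor polynomial of $\Sigma$ at $y$. ∎

#### A.2.2 Proof of Theorem 2.5

Translate so that $y=0$, and identify $T=\mathbb R^k$ and $N=\mathbb R^m$. Choose small closed balls $K_j$ around the points $n_j$ of (a), with union $K$, and constants $\delta,c_0>0$ with two properties:

- $\rho(0,n)>0$ and $n/(1-\delta)\in\mathcal C_0$ for all $n\in K$;
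- $\max_j n_j'\cdot w\ge c_0|w|$ for all $w$ and all choices of $n_j'\in K_j$.

Thus
$$2n\cdot h\le(1-\delta)|z|^2\qquad(n\in K,\ z=(s,h)\in\Gamma).\tag{3}$$
By (b) and (c), $I-n\cdot\nabla^2P\succeq\delta I$ on $K$. Put $C_0=1+\max_K\|I-n\cdot\nabla^2P\|$ and $\Lambda=\max\{2,2C_0/c_0\}$.

Let $\delta_1$ be small in terms of $K$ and $\delta$, and let $\Gamma^0=\{(s,h)\in\Gamma:|s|<r_*,\ |h|<r_*\}$. We fix $r_*$ so small that a point of $\Gamma^0$ lies over every $|s|<r_*$, and $|h-P(s)|\le\delta_1|s|^2$ on $\Gamma^0$.

**Step 1: the excess.** For a polynomial $p:\mathbb R^k\to\mathbb R^m$ of degree at most two and $s\in B_r(a)$, define
$$W(s)=\sup\big\{|h-p(s')|-\Lambda|s-s'|^2:(s',h)\in\Gamma^0,\ s'\in B_r(a)\big\}\ \ge0 .$$
The *excess* of $p$ on $B_r(a)$ is $r^{-2}$ times the root mean square of $W$ on that ball.

Suppose that the excess is at most $\varepsilon$, and let $0<H\le1$. A point with $|h-p(s)|\ge Hr^2$ forces $W\ge Hr^2/2$ within distance $r\sqrt{H/(2\Lambda)}$ of $s$. So a family of such points with $r\sqrt H$-separated horizontal coordinates has size at most
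$$C\varepsilon^2H^{-2-k/2}.\tag{4}$$
For $H=\varepsilon$, this bound holds for any separated family in the ball. For small $\varepsilon$, it also implies
$$|h-p(s)|\le\tau r^2\ \text{ over }B_r(a),\qquad \tau=C\varepsilon^{4/(k+4)}.\tag{5}$$

**Step 2: the iteration.** We choose $\theta<1/100$, then $\varepsilon_0$, then $r_0$, each sufficiently small. Set
$$r_i=\theta^ir_0,\qquad\varepsilon_i=\theta^{\alpha i}\varepsilon_0,\qquad b_0=\varepsilon_0^{-3}r_0,\qquad b_{i+1}=b_i-2\varepsilon_i^{-2}r_i .$$
Then $b_i\ge b_0/2$. We require $r_0^\gamma\le\varepsilon_0^{20}$, which gives $r_i^\gamma\le\varepsilon_i^{20}$ for all $i$. By (b), we may also require $|h-P(s)|\le\varepsilon_0r_0^2$ on the part of $\Gamma^0$ over $B_{2b_0}$. We prove the following by induction.

> $(\mathrm I_i)$ For each $a\in B_{b_i}$, some polynomial $p_{a,i}$ has excess at most $\varepsilon_i$ on $B_{r_i}(a)$.

The case $i=0$ holds with $p_{a,0}=P$.

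These statements imply the theorem. By (5), exactly one point of $\Gamma^0$ lies over each $a\in B_{b_0/2}$. The resulting function is continuous, and it is approximated by quadratics in mean square to order $r^{2+\alpha}$, uniformly in the center. Campanato's characterization [4] says that such a function is $C^{2,\alpha}$ in the interior.

Suppose that the induction step fails for arbitrarily small $\varepsilon_0$. We obtain a sequence of instances in which $(\mathrm I_0),\dots,(\mathrm I_i)$ hold and $(\mathrm I_{i+1})$ fails at some $a\in B_{b_{i+1}}$. Write
$$r=r_i,\quad \varepsilon=\varepsilon_i,\quad p=p_{a,i},\quad L=\varepsilon^{-2},\quad \ell=\log^2(1/\varepsilon).$$
Below, $o(\cdot)$ refers to this sequence, along which $\varepsilon\to0$. Constants $C$ do not depend on $\theta$. The symbol $\lesssim$ hides a constant that may depend on $\theta$ and a fixed power of $\ell$.

Two polynomials of small excess on overlapping balls differ by at most the sum of their functions $W$ on the overlap. For $|a'-a|\le Lr$, let $j\le i$ be the largest index with $r_j\ge|a'-a|$, or $j=0$ if there is none. Chain from $p_{a,i}$ to $p_{a,j}$, then to $p_{a',j}$, then to $p_{a',i}$. Equivalence of norms on quadratics and a geometric sum give
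$$|p_{a',i}-p|\le C_\theta\,\varepsilon L^\alpha(r+|a'-a|)^2\quad\text{on }B_r(a').\tag{6}$$
The same chaining, together with (5) and the choices of $r_0$ and $r_*$, gives
$$|h-p(s)|\le(4\delta_1+o(1))|s-a|^2\quad\text{for }(s,h)\in\Gamma^0,\ |s-a|\ge r.\tag{7}$$
It also gives $z_0:=(a,p(a))\to0$, $J:=\nabla p(a)\to0$ and $A:=\nabla^2p\to\nabla^2P$.

**Step 3: rescaling.** Call $z=(s,h)\in\Gamma^0$ *near* if $|s-a|\le Lr$, and call all other points of $\Gamma$ *far*. Write near points as
$$s=a+r\sigma,\qquad h=p(s)+r^2w .$$
Choose a Borel selection $w(v)$ of one near point over each $v\in B_L$. Then $\int_{B_1}|w(v)|^2dv\le C\varepsilon^2$.

Write data points as $x=z_0+(r\xi-J^\top n,\,n)$, and put $\Psi(z)=(|x-z_0|^2-|x-z|^2)/(2r^2)$. The projection $\pi(x)$ maximizes $\Psi$. For near points, expanding the square gives
$$\Psi(z)=\xi\cdot\sigma-\tfrac12\sigma^\top M_n\sigma+n\cdot w+e(z),\qquad M_n=I+J^\top J-n\cdot A,\tag{8}$$
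where $e(z)$ does not depend on $x$ and $|e|\le CrL^4\le\varepsilon^{10}$. Let $t=t(n)$ be the least eigenvalue of $M_n$. It is concave in $n$ and $t(0)\ge1$, so integration along rays gives
$$\big|\{|n|\le\ell:\ |t(n)|\le\beta\}\big|\lesssim\beta\qquad(\beta>0).\tag{9}$$

Let $\mathcal X_n$ be the set of $\xi$ for which $\pi(x)$ is a near point $(\sigma,w)$ with $|\sigma|\le1/4$. Comparison with a point over $\sigma+\xi/(4|\xi|)$ shows that $|\xi|\le C(1+|n|)$ on $\mathcal X_n$.

Apply (1) to a bounded vertical field $V$ supported on near points with $|\sigma|\le1/4$. On $\mathcal X_n$, the vertical component of $x-\pi(x)$ is $n+O(r)$. The tail bound lets us discard $|n|>\ell$. Hölder continuity lets us replace $\rho(x)$ by $\bar\rho(n)=\rho(z_0+(-J^\top n,n))$. We obtain
$$\int_{|n|\le\ell}\int_{\mathcal X_n}n\cdot V(\pi(x))\,\bar\rho(n)\,d\xi\,dn=O(\varepsilon^{10}\|V\|_\infty).\tag{10}$$

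We also claim that, for every $|n|\le\ell$,
$$\int_{\mathcal X_n}|w(\pi(x))|^2\,d\xi\lesssim\varepsilon^2.\tag{11}$$
Let $g=\xi-M_n\sigma$, and compare with a point $(\sigma',w')$ over $\sigma'=\sigma+g/(C\ell)\in B_{1/2}$. This move increases the first two terms of (8) by at least $|g|^2/(2C\ell)$. Hence $|g|^2\lesssim H:=\max\{\varepsilon,|w|,|w'|\}$. So $\xi$ is within distance $\lesssim\sqrt H$ of both $M_n\sigma$ and $M_n\sigma'$. By (4), the $\xi$ for which $H$ lies in a given dyadic interval have measure $\lesssim\varepsilon^2H^{-2}$. Summing over the $O(\ell)$ intervals proves (11).

**Step 4: discarding bad heights.** Put $\eta=\varepsilon^{3/2}$ and $t_*=\varepsilon^{1-3\alpha}$. The choice of $\alpha$ ensures $t_*\le\tau$, and that $t_*\sqrt\tau/\varepsilon$ tends to zero like a power of $\varepsilon$. Define
$$\mathcal N=\{n:\ 2(-J^\top n,n)\cdot(z-z_0)\le|z-z_0|^2\ \text{ for all far }z\},$$
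$$\Omega=\{|n|\le\ell:\ n\in(1-\eta)\mathcal N,\ t(n)>t_*\}.$$
The set $\mathcal N$ is convex and contains $0$. For $n\in K$, its defining inequality holds with the factor $1-\delta/2$ on the right. This follows from (7) for $z\in\Gamma^0$ and from (3) for other $z$. Hence $K\subset\Omega$, and $t$ and $\bar\rho$ are bounded below on $K$.

Let $|n|\le\ell$ and $|\xi|\lesssim1$. Near points with $|\sigma|\le1$ have $|\Psi|\lesssim1$. Far points have $|z-z_0|\ge Lr$, and $\eta L=\varepsilon^{-1/2}$. We draw three conclusions.

- If $n\in(1-\eta)\mathcal N$, every far point has $\Psi\le-L$, so the projection is near.
- If $n\notin(1+\eta)\mathcal N$, some far point has $\Psi\ge L$, so $\mathcal X_n$ is empty.
- If $t(n)<-t_*$, move a distance $L/2$ from the origin along the corresponding eigenvector. By (5) and (6), a point there has $\Psi\ge t_*L^2/16$, so $\mathcal X_n$ is empty.

The remaining heights outside $\Omega$ form two layers. The layer $(1+\eta)\mathcal N\setminus(1-\eta)\mathcal N$ has volume $\lesssim\eta$ in $\{|n|\le\ell\}$. The layer $|t|\le t_*$ has volume $\lesssim t_*$. On the second layer, compare $\sigma$ with $\sigma\pm\mathbf e/4$, where $\mathbf e$ is the unit eigenvector. This gives $|\xi\cdot\mathbf e|\lesssim\tau$, and hence $|\mathcal X_n|\lesssim\tau$.

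The pairs $(\xi,n)$ over these layers thus have measure $\lesssim\eta+t_*\tau$. By (11) and Cauchy–Schwarz, the integral of $|w(\pi(x))|$ over them is $\lesssim(\eta+t_*\sqrt\tau)\varepsilon$. These bounds are $o(\varepsilon)$ and $o(\varepsilon^2)$ respectively.

For $n\in\Omega$, substitute $\xi=M_nv$ and define
$$f_n(v)=\max_{\text{near points}}\Big[n\cdot w+e-\tfrac12(\sigma-v)^\top M_n(\sigma-v)\Big].$$
Let $(S,w_S)$ be the maximizer, which is unique for almost every $(v,n)$. The function $f_n$ is locally Lipschitz, with $\nabla f_n=M_n(S-v)$. If $|S|\le1/4$, then $|\xi|\lesssim1$ as before, so this maximizer is $\pi(x)$.

Let $d\lambda=\bar\rho(n)\det M_n\,dv\,dn$ on $\mathbb R^k\times\Omega$. For each fixed smooth $\zeta$ supported in $B_{1/4}$, equation (10) now yields
$$\int n\,\zeta(S)\,d\lambda=o(\varepsilon),\qquad\int\zeta(S)\,n\cdot w_S\,d\lambda=o(\varepsilon^2).\tag{12}$$

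**Step 5: long displacements are negligible.** Let $\mathcal R$ be the set of $(v,n)\in\mathbb R^k\times\Omega$ with $|v|\le1/4$ or $|S|\le1/4$. On $\mathcal R$ we have $|v|\lesssim1/t_*$, so $|v|<L$ and $w(v)$ is defined. Put
$$\Delta=|S-v|,\qquad\hat\Delta=\min\{1,\Delta\},$$
$$Q=\tfrac12(S-v)^\top M_n(S-v),\qquad G=n\cdot(w_S-w(v))+2\varepsilon^{10}.$$
Comparing the maximizer with the point over $v$ gives
$$\tfrac12t\Delta^2\le Q\le G,\qquad|f_n(v)-n\cdot w(v)|\le G+\varepsilon^{10}.\tag{13}$$

Cover $B_L$ by unit balls centered at a maximal $1$-separated subset containing $0$. Assign each $\sigma$ to a ball containing it, using $B_1$ whenever possible. For a near point, let $\tilde w=(h-p_{a',i}(s))/r^2$, where $a'$ is the center of its ball in the original coordinates. Then $|\tilde w|\le\tau$, and (4) applies to $\tilde w$ in every unit ball. We have $\tilde w=w$ over $B_1$. Elsewhere, (6) gives $|w-\tilde w|\lesssim\varepsilon L^\alpha|\sigma|^2$.

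On $\mathcal R$, let $H=\max\{\varepsilon,|\tilde w_S|,|\tilde w(v)|\}$. If $S$ or $v$ is outside $B_1$, then both have norm at most $2\Delta$. Since $\varepsilon L^\alpha=\varepsilon^\alpha t_*$, the differences $w-\tilde w$ can be absorbed into $Q$ in (13). Hence
$$Q,\ G,\ |w_S|,\ |w(v)|\ \lesssim H\quad\text{on }\mathcal R.\tag{14}$$

The key estimate is
$$\int_{\mathcal R}\hat\Delta^4H\,d\lambda\lesssim\varepsilon^2\sqrt\tau .\tag{15}$$
To prove it, fix $n$ and restrict $H$ to one dyadic interval. Let $t_j$ be the eigenvalues of $M_n$. By (14), $S-v$ lies in a centered ellipsoid $E$ with semiaxes $l_j\lesssim\sqrt{H/t_j}$. We may take $E\supset B_{\sqrt H}$.

Let $Z$ be a maximal $\sqrt H$-separated set of positions where $|\tilde w|$ reaches the lower end of the interval. For the lowest interval, which starts at $\varepsilon$, allow all positions. One of $S,v$ is such a position, and one of them lies in $B_1$. Thus $v\in z+2E$ for some $z\in Z\cap(B_1+3E)$.

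By (4), the number of these $z$ is $\lesssim\varepsilon^2H^{-2-k/2}\prod_j(1+l_j)$. Each translate of $2E$ has volume $\lesssim H^{k/2}/\sqrt{\det M_n}$. So $\det M_n$ times the measure of the relevant $v$ is
$$\lesssim\frac{\varepsilon^2}{H^2}\prod_j\big(\sqrt{t_j}+\sqrt H\big)\lesssim\frac{\varepsilon^2}{H^2}\sqrt{t+H}.$$
Moreover, $\hat\Delta^4\lesssim\min\{1,H^2/t^2\}$ by (13) and (14). A dyadic decomposition in $t$, using (9), gives
$$\int_\Omega\min\{1,H^2/t^2\}\sqrt{t+H}\,dn\lesssim H^{3/2}.$$
This interval therefore contributes $\lesssim\varepsilon^2\sqrt H$ to (15). Summing over dyadic $H\le\tau$ proves the estimate.

Since $H\ge\varepsilon$, it follows that $\int_{\mathcal R}|n|\hat\Delta^4d\lambda=o(\varepsilon)$.

**Step 6: an energy bound.** Choose a smooth $0\le\chi\le1$ supported in $B_{1/4}$ and equal to $1$ on $B_{1/5}$. Set
$$\mathcal I=\int\chi(S)^4G\,d\lambda,\qquad\Phi=\int_\Omega n\,\bar\rho(n)\det M_n\,dn .$$
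We have
$$|\chi(S)^4-\chi(v)^4|\le C\chi(S)^2\Delta\,\mathbf 1_{\{|v|\le1\}}+C\hat\Delta^4,\qquad \frac{\det M_n}{t}\le C(1+|n|)^{k-1}.$$
Use (12) with $\zeta=\chi^4$. The first equation becomes
$$\Phi\int\chi^4\,dv=-\int n\,\big(\chi(S)^4-\chi(v)^4\big)\,d\lambda+o(\varepsilon),$$
and the second becomes
$$\mathcal I=-\int\big(\chi(S)^4-\chi(v)^4\big)\,n\cdot w(v)\,d\lambda-\Phi\cdot\int\chi^4w\,dv+o(\varepsilon^2).$$
The terms with $\hat\Delta^4$ are negligible by (14) and (15). For the others, use Cauchy–Schwarz, $t\Delta^2\le2G$ and the exponential decay of $\bar\rho$. This gives
$$|\Phi|\le C\sqrt{\mathcal I}+o(\varepsilon),\qquad \mathcal I\le C\varepsilon\sqrt{\mathcal I}+C\varepsilon|\Phi|+o(\varepsilon^2).$$
Hence $\mathcal I\le C\varepsilon^2$ and $|\Phi|\le C\varepsilon$.

Let $\mathcal R_0\subset\mathcal R$ be the set where $|v|\le1/6$ or $|S|\le1/6$. On $\mathcal R_0$, either $\chi(S)=1$ or $\hat\Delta\ge1/30$. By (14) and (15),
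$$\int_{\mathcal R_0}G\,d\lambda\le C\varepsilon^2.\tag{16}$$

**Step 7: linearization.** For smooth $\zeta$ supported in $B_{1/6}$, equation (12) gives
$$\Phi\int\zeta\,dv+\int_{\mathcal R_0}n\,(\zeta(S)-\zeta(v))\,d\lambda=o(\varepsilon).$$
Fix a small $\beta>0$. The ray argument for (9), with the exponential decay of $\bar\rho$, gives $\int_{0<t\le\beta}(1+|n|)^{k+1}\bar\rho\,dn\le C\beta$. As in Step 6, the heights with $t\le\beta$ therefore contribute at most $C_\zeta\varepsilon\sqrt\beta+o(\varepsilon)$.

For $t>\beta$, write
$$\zeta(S)-\zeta(v)=\nabla\zeta(v)\cdot M_n^{-1}\nabla f_n(v)+O_\zeta(G/\beta).$$
Integrate by parts in $v$, and replace $f_n$ by $n\cdot w$ using (13). By (16), the total error is $\lesssim\varepsilon^2/\beta$. Since $\beta$ is arbitrary,
$$\sum_{j,j'}\mathbb A_{jj'}\int w\,\partial_{j}\partial_{j'}\zeta\,dv=\Phi\int\zeta\,dv+o(\varepsilon),\qquad \mathbb A_{jj'}=\int_\Omega nn^\top(\operatorname{cof}M_n)_{jj'}\,\bar\rho\,dn .\tag{17}$$
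The matrices $\mathbb A_{jj'}$ are bounded. Since $K\subset\Omega$, they satisfy $\sum\mathbb A_{jj'}\xi_j\xi_{j'}\succeq c|\xi|^2I$ for some fixed $c>0$.

**Step 8: decay of the excess.** By (16), each $K_j$ contains a height $n_j'$ with $\int_{B_{1/6}}G\,dv\le C\varepsilon^2$. Write $f_j=f_{n_j'}$. By (13) and $G\lesssim\tau$, on $B_{1/6}$ we have
$$\|\nabla f_j\|_2\le C\varepsilon,\qquad\|f_j-n_j'\cdot w\|_2=o(\varepsilon).$$
The $n_j'$ span $\mathbb R^m$ uniformly. By Rellich's theorem, $w/\varepsilon$ converges in $L^2(B_{1/6})$ to some $u$ along a subsequence. We may assume that $\Phi/\varepsilon$ and the $\mathbb A_{jj'}$ converge too.

By (17), $u$ solves an elliptic system with constant coefficients and a bounded constant right-hand side. Interior estimates show that its Taylor polynomial $u_2$ of degree two at $0$ satisfies $|\nabla u_2|\le C$ and $|u-u_2|\le C\theta^3$ on $B_\theta$.

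Consider $p'(s)=p(s)+r^2\varepsilon\,u_2((s-a)/r)$. For any near point $(\sigma,w)$ over $B_\theta$ and any $v\in B_\theta$, the definition of $f_j$ gives
$$
\begin{aligned}
c_0|w-\varepsilon u_2(\sigma)|&\le\max_j n_j'\cdot(w-\varepsilon u_2(\sigma))\\
&\le\max_j\big|f_j(v)-\varepsilon n_j'\cdot u_2(v)\big|+2C_0|\sigma-v|^2+C\varepsilon^2 .
\end{aligned}
$$
Since $\Lambda\ge2C_0/c_0$, the excess of $p'$ on $B_{\theta r}(a)$ is at most $C\theta\varepsilon+o(\varepsilon)$. Here $C$ is independent of $\theta$, so we may fix $\theta$ at the outset with $C\theta\le\theta^\alpha/2$. Then $(\mathrm I_{i+1})$ eventually holds at $a$, a contradiction. ∎

### A.3 Proofs of Section 3

#### A.3.1 Proof of Theorem 3.2

**Existence.** The set $\mathbb R^d$ spans. For a maximizing sequence $\Gamma_i$, the functions $\operatorname{dist}(\cdot,\Gamma_i)$ are $1$-Lipschitz and bounded by $\operatorname{dist}(\cdot,F)$. A subsequence converges locally uniformly to $\operatorname{dist}(\cdot,\Gamma)$ for a closed invariant set $\Gamma\supset F$. Every cycle in $Y_\Gamma$ has compact support, so it lies in $Y_{\Gamma_i}$ for large $i$. Hence $\Gamma$ spans. Dominated convergence shows that it is a maximizer.

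**Self-consistency.** Let $V$ be a smooth equivariant field with compact support outside $F$. For small $|t|$, the set $(I+tV)\Gamma$ spans. Wherever the projection is unique, the derivative of $\operatorname{dist}(x,(I+tV)\Gamma)^2$ at $t=0$ is $-2(x-\pi(x))\cdot V(\pi(x))$. Dominated convergence and maximality give (1).

Averaging a field over $\mathsf G$ does not change the left side of (1). So (1) holds for all smooth fields compactly supported outside $F$, and therefore for all bounded Borel fields vanishing on $F$.

By Lemma 2.4 and Theorem 2.5, it remains to show that every $q$-flat point $y\notin F$ has $q=k$ and is covered. Suppose not, and use the coordinates of Definition 2.3, with origin at $y$.

If $q=0$, then $y$ is isolated. Deleting its orbit gives a set $\Gamma'$ with $H_m(Y_{\Gamma'},Y_\Gamma)=0$, since $m<d$. So $\Gamma'$ spans, and by (a) it has larger error. We may therefore assume $q\ge1$.

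**Cutting a hole.** Choose $\eta$ small and then $r$ small. Let
$$\mathcal B=\{|s|\le r,\ |h-P(s)|\le\eta r^2\},\qquad O=\{|s|<r,\ |h-P(s)|<2\eta r^2\}.$$
By (b), $\Gamma\cap O\subset\mathcal B$. Define
$$\Gamma'=(\Gamma\cup\mathsf G\mathcal B)\setminus\mathsf GO.$$
This removes the part of $\Gamma$ in $O$ and adds the rim $\mathcal B\cap\{|s|=r\}$, symmetrically.

Let $Y^+=Y_{\Gamma\cup\mathsf G\mathcal B}\subset Y_\Gamma$. Then $Y_{\Gamma'}=Y^+\cup O$, and excision gives
$$H_m(Y_{\Gamma'},Y^+)\cong H_m(O,O\setminus\mathcal B)\cong H_m(\mathbb R^{d-q},\mathbb R^{d-q}\setminus\{0\}).$$
If $q\ne k$, this group vanishes. If $q=k$ and $y$ is not covered, some vertical disk $\{s\}\times\{|h-P(s)|\le\frac32\eta r^2\}$ with $|s|<r$ misses $\Gamma$, and this disk generates the group. In either case every $m$-cycle in $Y_{\Gamma'}$ is homologous to one in $Y_\Gamma$. Hence $\Gamma'$ spans.

**Error lost to the rim.** By (b) and (c), for each rim point $z=(s,h)$ there is $z'=(s',h')\in\Gamma$ with $|s'-s|\le\eta r$ and $|h'-h|\le C\eta r^2$. For $x=(u,n)$ with $|u|\le Cr(1+|n|)$, this gives
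$$\big||x-z|^2-|x-z'|^2\big|\le C\eta r^2(1+|n|).\tag{18}$$
Suppose that $x$ is closer to the rim than to $\Gamma$. Comparison with a point of $\Gamma$ at horizontal position $3ru/|u|+o(r)$ and height $O(r^2)$ shows that $|u|\le Cr(1+|n|)$. Integrating (18) and using the tail bound, the total decrease in error is at most $C\eta r^{q+2}$.

**Error gained from the hole.** By (a), there are a ball $K\subset N$ and $\delta>0$ such that $\rho$ is bounded below near $K$ and (3) holds. If $N=\{0\}$, take $K=\{0\}$. Let $x=(u,n)$ with $n\in K$ and $|u|\le\delta r/8$. For $z\in\Gamma$ with $|z|\ge r/2$,
$$|x-z|^2-|x|^2\ge\delta|z|^2-2|u||z|\ge\tfrac\delta2|z|^2\ge\tfrac\delta8r^2 .\tag{19}$$
This applies to all points of $\Gamma\cap\Gamma'$. By (18), rim points satisfy the same final bound up to $C\eta r^2$. The mirror image of the rim is within $O(r)$ of a fixed point of $\Gamma$ other than $y$, so by (19) it is farther still.

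Since $\operatorname{dist}(x,\Gamma)\le|x|$, the squared distance increases by at least $\delta r^2/16$ on a set of probability at least $cr^q$. Altogether,
$$\mathcal E(\Gamma')-\mathcal E(\Gamma)\ge(c-C\eta)r^{q+2}>0,$$
which contradicts maximality. We take $\mathcal M$ to be the set of points of $\Gamma\setminus F$ near which $\Gamma$ is a $k$-dimensional $C^{2,\alpha}$ submanifold. ∎

#### A.3.2 Proof of Theorem 3.3

Let $R$ be the involution, let $F$ be its fixed space, and put $j=\dim F<k$. Then $Y$ is homotopy equivalent to $\mathbb{RP}^{d-j-1}$. Since $m\le d-j-1$, there is a unique nonzero class $\omega\in H^m(Y)$. If $\Gamma$ is a $k$-dimensional linear subspace containing $F$, then $Y_\Gamma\simeq\mathbb{RP}^{m-1}$, so every such subspace spans. Now let $\Gamma$ and $\mathcal M$ be given by Theorem 3.2.

If $\pi(x)\in F$, then $x-\pi(x)\perp F$, because $F\subset\Gamma$. The map $R$ preserves $\pi(x)$ and reverses $x-\pi(x)$. So (1) also holds for fields supported on $F$, and $\Gamma$ is self-consistent on $\mathbb R^d$.

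Suppose that $\nu(F)>0$. By Lemma 2.4, $F$ contains a $q$-flat point $y$ with $q\le j$. Since $\mathcal C_y-y\subset F^\perp$, we must have $N=F^\perp$. By (a), the cell contains a small sphere around $y$ in $y+F^\perp$. This sphere misses $\Gamma$, and $\omega$ is nonzero on its quotient $\mathbb{RP}^{d-j-1}$. That contradicts spanning.

Hence $\nu(\mathcal M)=1$ and $\pi_{\mathcal M}(X)=\pi(X)$ almost surely, which proves the displayed identity.

Now let $\rho>0$. Every nonempty relatively open subset of $\Gamma$ has positive $\nu$-measure, so $\overline{\mathcal M}=\Gamma$. Suppose that $\Gamma$ is disconnected. Take a proper clopen subset containing $F$ and intersect it with its image under $R$. This gives $\Gamma=\Gamma_1\sqcup\Gamma_2$, with both parts closed and invariant, $F\subset\Gamma_1$ and $\Gamma_2\neq\emptyset$.

The open sets $U_i=Y\setminus(\Gamma_i/\mathsf G)$ cover $Y$ and intersect in $Y_\Gamma$. By the relative Mayer–Vietoris sequence, $\omega=\omega_1+\omega_2$ with $\omega_i$ vanishing on $U_i$. The set $U_2$ contains the quotient of a small sphere around $0$ in $F^\perp$, whose inclusion in $Y$ is a homotopy equivalence. So $\omega_2=0$ and $\Gamma_1$ spans. But $\mathcal E(\Gamma_1)>\mathcal E(\Gamma)$, a contradiction. ∎

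#### A.3.3 Proof of Corollary 3.4

Apply Theorem 3.2 with trivial $\mathsf G$ and with $\omega$ the linking number with $F$ modulo two. This class is nonzero on a small normal sphere of $F$, so $F$ itself does not span and $\Gamma\neq F$. Since $\rho>0$, every nonempty relatively open subset of $\Gamma$ has positive $\nu$-measure. Thus $\nu(\Gamma\setminus F)>0$, and the relatively closed null set $\Gamma\setminus(\mathcal M\cup F)$ is nowhere dense in $\Gamma\setminus F$. ∎
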